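# An elementary approach to the convergence of a semismooth Newton algorithm for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of De Luca, Facchinei and Kanzow for their linesearch Newton algorithm for nonlinear complementarity problems. For a continuously differentiable mapping, the theorem says that accumulation points of the iterates are stationary for the merit function, and that the iterates converge if they accumulate at an isolated solution. If they accumulate at a BD-regular solution, full Newton steps are eventually taken and the rate is superlinear; it is quadratic when the Jacobian is also Lipschitz near that solution. The proof needs only ordinary calculus and compactness. The theory of semismooth functions is replaced by one algebraic identity, which comes from the homogeneity of the Fischer–Burmeister function.

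*Keywords:* Nonlinear complementarity problem; Fischer–Burmeister function; Euler's identity; Global convergence; Quadratic convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^{\mathrm T}F(x)=0 .$$

De Luca, Facchinei and Kanzow [5] rewrite it, by means of a function introduced by Fischer [9], as a nonsmooth system $\Phi(x)=0$. They apply Newton's method to this system, with a linesearch on $\Psi=\frac12\|\Phi\|^2$. Their main result [5, Theorem 11] describes the global and local behaviour of this algorithm. Besides standard facts on descent methods, its proof draws on:

(a) Clarke's calculus [2], for the generalized Jacobian of $\Phi$ and the gradient of $\Psi$;

(b) the semismoothness and strong semismoothness of $\Phi$, see [8];

(c) the local theory of semismooth equations [15,16,18];

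(d) the semismoothness of $\nabla\Psi$, together with a theorem of Facchinei [6] on unit stepsizes.

Later work has shortened this route. Fischer [10] obtained (b) under weaker smoothness assumptions. Item (d) can be avoided by comparing consecutive residuals, and convergence of the whole sequence can be deduced from a lemma of Moré and Sorensen [13]. The treatment along these lines by Facchinei and Pang [7, Section 9.1], which builds on their Chapters 7 and 8, is the closest to ours. Items (b) and (c) can also be streamlined with Newton differentiability, see [3, Chapter 14] and [12, Section 2.3]. Even then one verifies an approximation property for the Fischer–Burmeister function, proves a chain rule for that property, checks that the matrices used by the algorithm are covered by the chain rule, and derives an error bound.

The proof given here uses no calculus for nonsmooth functions. It is well known that each matrix used by the algorithm has the form $H=A+BF'(x)$ with $A$ and $B$ diagonal. Our starting point is that *the same two matrices* give $\Phi(x)=Ax+BF(x)$. Consequently

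$$\Phi(x)-H(x-x^*)=Ax^*+BF(x^*)+B\,[F(x)-F(x^*)-F'(x)(x-x^*)]. \tag{1}$$

The bracket is a Taylor remainder of the smooth mapping $F$. At a solution $x^*$, the degenerate indices, those with $x_i^*=F_i(x^*)=0$, are the only source of nonsmoothness, and they contribute exactly zero to $Ax^*+BF(x^*)$. The other indices are handled by the inequality $1-\cos\theta\le\sin^2\theta$ for $|\theta|\le\pi/2$. Both convergence rates, and the acceptance of the full Newton step, follow from this one computation. Moreover, the three parts of the theorem are proved independently of each other.

We claim novelty only for this route, which we have not seen elsewhere. Our smoothness assumptions are weaker than those of [5], but that improvement is known [7]. Homogeneity is a familiar way of checking semismoothness of NCP-functions at the origin, see [7,17] for such functions. The linesearch and contraction arguments are classical; they are credited where they occur and written out in full.

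Section 2 contains the definitions, and Section 3 the algorithm and the theorem. In Section 4 we establish (1) and estimate its right-hand side. Section 5 deals with nonsingularity, and includes a short proof of the nonsingularity criterion [5, Theorem 21]. The convergence theorem is proved in Section 6, and Section 7 closes with a few comments.

We write $I=\{1,\dots,n\}$, $e_i$ for the $i$th coordinate vector, $F'(x)$ for the Jacobian, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $S\subseteq I$, $M_{S,S}$ is the corresponding principal submatrix of $M$. If $S\subseteq J$ and $M_{S,S}$ is nonsingular, $M_{J,J}/M_{S,S}$ is its Schur complement in $M_{J,J}$. The empty matrix has determinant one.

## 2. Background material

### 2.1. Basic definitions

Let $G:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $D_G$ be the set of points at which it is differentiable. The *B-subdifferential* $\partial_BG(x)$ consists of all limits of convergent sequences $G'(y^j)$ with $y^j\in D_G$ and $y^j\to x$. Its convex hull is denoted by $\partial G(x)$. A zero $x^*$ of $G$ is *BD-regular* if every matrix in $\partial_BG(x^*)$ is nonsingular.

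A sequence $x^k\to x^*$ converges *superlinearly* if $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$, and *quadratically* if $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$. A *$P_0$-matrix* is a square matrix with no negative principal minor.

### 2.2. Reformulation of NCP($F$)

Define

$$\phi(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \Phi_i(x)=\phi(x_i,F_i(x)),\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

The equation $\phi(a,b)=0$ amounts to $a+b\ge0$ and $ab=0$, that is, to $a\ge 0$, $b\ge0$, $ab=0$. The solutions of NCP($F$) are therefore the zeros of $\Phi$. Since $\phi$ is Lipschitz and $F$ is continuously differentiable, $\Phi$ is locally Lipschitz.

## 3. The algorithm

The following is the algorithm of [5], with the stopping tolerance set to zero as in the analysis there. Lemma 2 below shows that $\Psi$ is continuously differentiable and that $\partial_B\Phi(x)$ is never empty.

**Global algorithm.**

*Step 0.* Choose $x^0\in\mathbb R^n$, $\rho>0$, $p>2$, $\beta\in(0,1/2)$, and put $k=0$.

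*Step 1.* Stop if $\nabla\Psi(x^k)=0$.

*Step 2.* Take any $H^k\in\partial_B\Phi(x^k)$ and let $d^k$ be a solution of

$$H^kd=-\Phi(x^k). \tag{2}$$

Use $d^k=-\nabla\Psi(x^k)$ instead if there is no solution, or if the one found violates

$$\nabla\Psi(x^k)^{\mathrm T}d^k\le-\rho\|d^k\|^p. \tag{3}$$

*Step 3.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\beta t\,\nabla\Psi(x^k)^{\mathrm T}d^k. \tag{4}$$

Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

**Theorem 1.** *Let $F$ be continuously differentiable. Then the algorithm is well defined. If it generates an infinite sequence $\{x^k\}$ with an accumulation point $x^*$, the following hold.*

(a) *$\nabla\Psi(x^*)=0$.*

(b) *If $x^*$ is an isolated solution of NCP($F$), then $x^k\to x^*$.*

(c) *If $x^*$ is a BD-regular zero of $\Phi$, then $x^k\to x^*$, and*

1. *for all large $k$, $d^k$ is the unique solution of (2), and the gradient safeguard is not invoked;*
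2. *for all large $k$, $t_k=1$;*
3. *the convergence is superlinear, and it is quadratic if $F'$ is Lipschitz near $x^*$.*

This contains [5, Theorem 11]. There, part (c) assumes in addition that each $\nabla F_i$ is semismooth, and the quadratic rate assumes that each $F_i$ has a Lipschitz continuous Hessian. The proof is given in Section 6 and relies only on Lemmas 2–4.

## 4. A polar representation

We write each pair $(x_i,F_i(x))$ in polar form, with radius $r_i(x)=\sqrt{x_i^2+F_i(x)^2}$. In the next lemma, the form of $H$ and the smoothness of $\Psi$ are known [8,11], and the formula for $\Phi$ is Euler's identity for $\phi$.

**Lemma 2.** *The function $\Psi$ is continuously differentiable, and $\partial_B\Phi(x)\neq\emptyset$ for every $x$. For each $H\in\partial_B\Phi(x)$ there are unit vectors $(c_i,s_i)\in\mathbb R^2$ with*

$$(x_i,F_i(x))=r_i(x)\,(c_i,s_i),\qquad i\in I, \tag{5}$$

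*such that $A=\operatorname{diag}(c_i-1)$ and $B=\operatorname{diag}(s_i-1)$ satisfy*

$$H=A+BF'(x),\qquad \Phi(x)=Ax+BF(x). \tag{6}$$

*Furthermore $\nabla\Psi(x)=H^{\mathrm T}\Phi(x)$.*

**Proof.** We have $\Phi_i(y)=r_i(y)-y_i-F_i(y)$. If all $r_i(y)$ are positive, the ordinary chain rule gives $\Phi'(y)=A+BF'(y)$, with the unit vectors determined by (5) at $y$. If $r_i(y)=0$, then $r_i(y+te_i)\ge|t|$ for all real $t$, so neither $r_i$ nor $\Phi$ is differentiable at $y$. Thus $D_\Phi$ is the set where all $r_i$ are positive. It is dense, since it contains every point without a zero coordinate.

Every sequence in $D_\Phi$ tending to $x$ has a subsequence along which the $n$ unit vectors converge. Passing to the limit shows that $\partial_B\Phi(x)$ is nonempty, and that each of its elements satisfies the first formula in (6) with unit vectors as in (5). The second formula is

$$(c_i-1)x_i+(s_i-1)F_i(x)=r_i(x)(c_i^2+s_i^2)-x_i-F_i(x)=\Phi_i(x).$$

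Finally, let $\psi=\frac12\phi^2$. For $r>0$ and a unit vector $(c,s)$,

$$\nabla\psi(rc,rs)=\phi(rc,rs)\,(c-1,\;s-1)^{\mathrm T}.$$

Since $|\phi(rc,rs)|\le3r$, the function $\psi$ has zero gradient at the origin, the formula also holds for $r=0$, and $\nabla\psi$ is continuous. The ordinary chain rule, applied to $\Psi(x)=\sum_i\psi(x_i,F_i(x))$, gives the assertions about $\Psi$. □

From now on, $o(\cdot)$ and $O(\cdot)$ refer to $x\to x^*$ and are uniform over $H\in\partial_B\Phi(x)$.

**Lemma 3.** *If $x^*$ solves NCP($F$), then*

$$\|\Phi(x)-H(x-x^*)\|=o(\|x-x^*\|).$$

*If $F'$ is also Lipschitz near $x^*$, the left-hand side is $O(\|x-x^*\|^2)$.*

**Proof.** Substituting (6) gives identity (1). We have $\|B\|\le2$, and the norm of the bracket in (1) is at most

$$\|x-x^*\|\max_{y\in[x^*,x]}\|F'(y)-F'(x)\|.$$

This has the required order in both cases. It therefore suffices to prove that each component

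$$(c_i-1)x_i^*+(s_i-1)F_i(x^*)$$

of $Ax^*+BF(x^*)$ is $O(\|x-x^*\|^2)$.

The first term vanishes unless $x_i^*>0$. In that case $F_i(x^*)=0$, and near $x^*$ we have $r_i(x)\ge x_i\ge x_i^*/2$. Hence $0<c_i\le1$ and

$$0\le1-c_i\le1-c_i^2=s_i^2\le\Big(\frac{2F_i(x)}{x_i^*}\Big)^2=O(\|x-x^*\|^2).$$

The second term vanishes unless $F_i(x^*)>0$. In that case $x_i^*=0$, and in the same way $0\le1-s_i\le c_i^2\le(2x_i/F_i(x^*))^2=O(\|x-x^*\|^2)$. □

## 5. Nonsingularity conditions

We first record a standard consequence of compactness, cf. [16, Lemma 2.6].

**Lemma 4.** *Let $x^*$ be a BD-regular zero of $\Phi$. There is a constant $\kappa$ such that, for $x$ near $x^*$, every $H\in\partial_B\Phi(x)$ is nonsingular, with $\|H\|\le\kappa$ and $\|H^{-1}\|\le\kappa$.*

**Proof.** By (6), $\|H\|\le2+2\|F'(x)\|$, which is locally bounded. Next, there are $m>0$ and an open ball $U$ around $x^*$ such that $\|\Phi'(y)v\|\ge m$ for all $y\in U\cap D_\Phi$ and all unit vectors $v$. Otherwise we would have $\Phi'(y^j)v^j\to0$ for some $y^j\to x^*$ and unit vectors $v^j$. A convergent subsequence of $(\Phi'(y^j),v^j)$ would then produce a singular element of $\partial_B\Phi(x^*)$. The inequality passes to limits, so $\|Hv\|\ge m$ for all $x\in U$, $H\in\partial_B\Phi(x)$ and $\|v\|=1$. □

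The next result is [5, Theorem 21], which provides a sufficient condition for BD-regularity. It is not needed for Theorem 1. We include it because it follows quickly from Lemma 2 and the expansion of a determinant in principal minors, a classical tool for $P_0$-matrices [4,7]. For a given $x$, put

$$\alpha=\{i: x_i>0=F_i(x)\},\qquad \bar\alpha=\{i: x_i\ge0=F_i(x)\},\qquad J=I\setminus\{i: x_i=0<F_i(x)\}.$$

**Theorem 5.** *Let $x\in\mathbb R^n$ and $M=F'(x)$. Suppose that $M_{S,S}$ is nonsingular whenever $\alpha\subseteq S\subseteq\bar\alpha$, and that $M_{J,J}/M_{\alpha,\alpha}$ is a $P_0$-matrix. Then every $G\in\partial\Phi(x)$ is nonsingular.*

**Proof.** Taking convex combinations in Lemma 2 gives $G=A+BM$, where the vectors $(c_i,s_i)$ satisfy (5) and have norm at most one. The determinant is linear in each row, so

$$\det(-G)=\sum_{S\subseteq I}w_S\det M_{S,S},\qquad w_S=\prod_{i\notin S}(1-c_i)\prod_{i\in S}(1-s_i)\ge0 .$$

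By (5), $c_i=1$ on $\alpha$ and $s_i=1$ outside $J$. Thus $w_S=0$ unless $\alpha\subseteq S\subseteq J$. For such $S$, Schur's determinant formula shows that $\det M_{S,S}/\det M_{\alpha,\alpha}$ is the principal minor of $M_{J,J}/M_{\alpha,\alpha}$ indexed by $S\setminus\alpha$. Hence all nonzero terms of the sum have the sign of $\det M_{\alpha,\alpha}$.

It remains to find one nonzero term. Take $S=\{i:c_i=1\}$. For $i\in S$ we have $s_i=0$, so $w_S>0$ and, by (5), $\alpha\subseteq S\subseteq\bar\alpha$. Therefore $w_S\det M_{S,S}\ne0$. □

## 6. Convergence of the algorithm

By Lemma 2, for $H\in\partial_B\Phi(x)$,

$$Hd=-\Phi(x)\quad\Longrightarrow\quad\nabla\Psi(x)^{\mathrm T}d=-\|\Phi(x)\|^2. \tag{7}$$

Put $\sigma_k=-\nabla\Psi(x^k)^{\mathrm T}d^k$. Whichever direction is chosen in Step 2, (7) and (3) give

$$\sigma_k\ge\min\{\|\Phi(x^k)\|^2,\ \|\nabla\Psi(x^k)\|^2\}, \tag{8}$$

$$\min\{\rho\|d^k\|^p,\ \|d^k\|^2\}\le\sigma_k\le\|\nabla\Psi(x^k)\|\,\|d^k\|. \tag{9}$$

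Lemma 2 also shows that $\Phi(x)\neq0$ whenever $\nabla\Psi(x)\ne0$. So $\sigma_k>0$ by (8), the test (4) holds for all small $t>0$, and the algorithm is well defined. If it does not stop, the nonnegative values $\Psi(x^k)$ decrease by at least $\beta t_k\sigma_k$ at step $k$. Therefore

$$t_k\sigma_k\to0. \tag{10}$$

Part (a) now follows by the usual Armijo argument [1], applied to both kinds of direction at once.

**Proof of point (a) of Theorem 1.** Suppose that $\nabla\Psi(x^*)\ne0$, so that also $\Phi(x^*)\ne0$. Restrict $k$ to a subsequence along which $x^k\to x^*$. By (8), $\sigma_k$ is bounded away from zero, so $t_k\to0$ by (10). By (9), $d^k$ is bounded.

For large $k$ the stepsize $2t_k$ fails the test (4). The mean value theorem then gives a point $y^k$ between $x^k$ and $x^k+2t_kd^k$ with $\nabla\Psi(y^k)^{\mathrm T}d^k>-\beta\sigma_k$, that is,

$$\big(\nabla\Psi(y^k)-\nabla\Psi(x^k)\big)^{\mathrm T}d^k>(1-\beta)\sigma_k .$$

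Both $x^k$ and $y^k$ tend to $x^*$, so the left-hand side tends to zero. The right-hand side stays above a positive constant, a contradiction. □

For part (b) we use the fact that short steps cannot jump across a shell. This idea goes back to Ostrowski [14] and also underlies the lemma in [13].

**Proof of point (b) of Theorem 1.** Since $t_k\le1$, (9) and (10) give

$$\min\{\rho\|t_kd^k\|^p,\ \|t_kd^k\|^2\}\le t_k\sigma_k\to0,$$

so $\|x^{k+1}-x^k\|\to0$. By monotonicity, $\Psi(x^k)\to\Psi(x^*)=0$.

Let $\delta>0$ be so small that the compact shell $\{x:\delta\le\|x-x^*\|\le2\delta\}$ contains no solution. Then $\Psi$ has a positive minimum on it. From some index on, the iterates thus avoid the shell and the steps are shorter than $\delta$, so that $\|x^k-x^*\|<\delta$ implies $\|x^{k+1}-x^*\|<\delta$. The former inequality holds for infinitely many $k$, hence for all large $k$. As $\delta$ can be arbitrarily small, $x^k\to x^*$. □

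For part (c) we combine the usual Newton contraction with a comparison of consecutive residuals, cf. [7,8,16].

**Proof of point (c) of Theorem 1.** For $x$ near $x^*$ and $H\in\partial_B\Phi(x)$, let $d=-H^{-1}\Phi(x)$. By Lemmas 3 and 4,

$$\|x+d-x^*\|\le\kappa\,\|\Phi(x)-H(x-x^*)\|=o(\|x-x^*\|). \tag{11}$$

In particular, near $x^*$,

$$\|x+d-x^*\|\le\tfrac12\|x-x^*\|, \tag{12}$$

and so $\|x-x^*\|\le2\|d\|\le2\kappa\|\Phi(x)\|$. Since $\Phi$ is locally Lipschitz and vanishes at $x^*$, (11) now yields $\|\Phi(x+d)\|=o(\|\Phi(x)\|)$. Since $p>2$, we also have $\|d\|^p\le\kappa^p\|\Phi(x)\|^p=o(\|\Phi(x)\|^2)$. As $1-2\beta>0$, there is a ball centred at $x^*$ on which, for every choice of $H$, we have (12) and

$$\rho\|d\|^p\le\|\Phi(x)\|^2,\qquad\|\Phi(x+d)\|^2\le(1-2\beta)\|\Phi(x)\|^2 .$$

By (7), these two inequalities are exactly the tests (3) and (4), the latter with $t=1$.

Some iterate lies in this ball, because $x^*$ is an accumulation point. At any iterate in the ball the algorithm takes the full Newton step, and by (12) the distance to $x^*$ is at least halved. By induction, $x^k\to x^*$ and assertions 1 and 2 hold. The rate is superlinear by (11). If $F'$ is Lipschitz near $x^*$, Lemma 3 improves the bound in (11) to $O(\|x-x^*\|^2)$, and the rate is quadratic. □

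## 7. Concluding remarks

The nonsmoothness of $\Phi$ enters the proof only through limits of ordinary Jacobians. Degenerate indices need no estimate at all, since they drop out of $Ax^*+BF(x^*)$ in (1). Part (c) uses no second-order property of $\Psi$, and it does not require showing beforehand that $x^*$ is isolated or that the iterates converge.

The proof also shows where the restrictions on the parameters are used. The conditions $p>2$ and $\beta<1/2$ serve only to pass the two tests in part (c), while parts (a) and (b) hold for $p>1$ and $\beta\in(0,1)$.

The shortcut depends on $\phi$ being positively homogeneous and smooth away from the origin. It does not replace the theory of [16,18] for general semismooth equations.

## References

[1] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

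[3] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.

[4] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, 1992).

[5] T. De Luca, F. Facchinei and C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, *Mathematical Programming* 75 (1996) 407–439.

[6] F. Facchinei, Minimization of SC$^1$ functions and the Maratos effect, *Operations Research Letters* 17 (1995) 131–137.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. II (Springer, New York, 2003).

[8] F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM J. on Optimization* 7 (1997) 225–247.

[9] A. Fischer, A special Newton-type optimization method, *Optimization* 24 (1992) 269–284.

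[10] A. Fischer, Solution of monotone complementarity problems with locally Lipschitzian functions, *Mathematical Programming* 76 (1997) 513–532.

[11] C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, *Computational Optimization and Applications* 5 (1996) 155–173.

[12] F. Harder, P. Mehlitz and G. Wachsmuth, Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method, arXiv:2002.10124.

[13] J.J. Moré and D.C. Sorensen, Computing a trust region step, *SIAM J. on Scientific and Statistical Computing* 4 (1983) 553–572.

[14] A.M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed. (Academic Press, New York, 1966).

[15] J.-S. Pang and L. Qi, Nonsmooth equations: motivation and algorithms, *SIAM J. on Optimization* 3 (1993) 443–465.

[16] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, *Mathematics of Operations Research* 18 (1993) 227–244.

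[17] L. Qi, Regular pseudo-smooth NCP and BVIP functions and globally and quadratically convergent generalized Newton methods for complementarity and variational inequality problems, *Mathematics of Operations Research* 24 (1999) 440–471.

[18] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Mathematical Programming* 58 (1993) 353–367.
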